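# Duality and the Height of the Metastable Plateau in the RandomWalkSAT procedure for XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** On hard instances, the fraction of clauses violated by RandomWalkSAT settles on a plateau. For $K$-XORSAT, Semerjian and Monasson estimated its height by discarding all memory of the search. They found $(1-1/c)/2$, where $c$ is the mean number of other clauses containing a variable of a given clause. The error of this approximation is analysed here, for a uniformly random initial configuration. A duality with the transposed linear system identifies $1/c$ as a ruin probability. It shows that the estimate, with $c=d-1$, is an upper bound after a linear relaxation time on every satisfiable instance with degrees at most $d$, for $d\ge3$. On random $d$-regular instances with $K,d\ge3$, the plateau is proved to exist, to be independent of the right-hand side, and to last for exponentially many flips. It lies strictly below the estimate, by an amount of order $K^{-3}d^{-6}$ whose coefficient at large $d$ is computed. In the Poisson ensemble, on the linear time scale and at fixed $c>1$, the relative error is $(1+o(1))/(Kc^2)$ as $K\to\infty$.

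## I. INTRODUCTION

A local search procedure run on a random instance is a stochastic dynamics with quenched disorder, and usually without a useful equilibrium measure. Quantitative predictions for such dynamics mostly rest on a closure: a few observables are selected and treated as if they formed a Markov chain. No variational principle supports this step, so neither the sign nor the size of the error is known in advance.

A standard example is the analysis of RandomWalkSAT by Semerjian and Monasson [1] and by Barthel, Hartmann and Weigt [2]. These authors found that, above a dynamical threshold, the fraction of violated clauses relaxes to a positive value and stays there for an exponentially long time. Closing the equations on this single observable gives a simple formula for the height of the plateau. The closure works noticeably better for XORSAT than for SAT. For three variables per clause, for instance, it puts the XORSAT threshold at $1/3$, and simulations give $0.33$ [2].

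In this paper we ask on which side of the true XORSAT plateau the Markovian formula lies, and how far from it. The formula turns out to have a second meaning, unrelated to any closure. It is the gambler's ruin estimate of Papadimitriou and Schöning [4,5], applied to the *transposed* linear system. For bounded degrees this makes it a rigorous bound. For constant degrees the bound is lost only through one rare sequence of five moves, and the error is correspondingly small.

Section II gives the definitions, recalls what is known, and states the results. Section III establishes the duality and the bound for individual instances. Section IV treats random instances, first with constant and then with Poisson degrees. Open questions are listed in Section V, and two estimates are proved in the appendices.

## II. DEFINITIONS, KNOWN RESULTS AND MAIN STATEMENTS

### A. The random $K$-XORSAT problem

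An instance is a system $Ax=y$ of $M$ equations modulo 2, called clauses, in $N$ variables. Each clause contains $K$ distinct variables. The degree $d_i$ of variable $i$ is the number of clauses containing it. We put $\sigma_a(x)=1$ if $x$ satisfies clause $a$, and $\sigma_a(x)=-1$ otherwise. The fraction of violated clauses is $\varphi_0=\frac1{2M}\sum_a(1-\sigma_a)$.

We consider two distributions of $A$, with $N\to\infty$ and all other parameters fixed.

- In the *Poisson ensemble* of [1], the $M=\lfloor\alpha N\rfloor$ clauses are independent and uniform. We put $c=\alpha K$.
- In the *regular ensemble*, $A$ is uniform among the matrices with all degrees equal to $d$, so that $KM=dN$. We put $c=d-1$. The case $K=d=3$ is a standard hard benchmark for local search [13,14].

In both ensembles, the neighbourhood of a random clause converges in law to a tree, and two such neighbourhoods are asymptotically independent [15]. The root clause has $K$ child variables, and every other clause has $K-1$. Each variable has $d-1$ child clauses in the *regular tree*, and an independent Poisson($c$) number of them in the *Poisson tree*.

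We also need a standard expansion property [15]. Let $v(S)$ be the number of variables occurring in a set $S$ of clauses, and let $\eta=1/200$. There is $\delta=\delta(K,d)>0$ such that, with high probability, a regular instance satisfies

$$v(S)\ge (K-1-\eta)|S|\qquad\text{whenever } |S|\le 3r,\quad r=\lfloor\delta N\rfloor. \tag{1}$$

Indeed, in the configuration model a given set of $n$ clauses fails with probability at most $2^{Kn}(Cn/N)^{(1+\eta)n}$, with $C=C(K,d)$. There are at most $(eM/n)^n$ such sets, and the model is simple with probability bounded away from zero.

### B. The RandomWalkSAT algorithm

The algorithm starts from a uniformly random configuration. As long as some clause is violated, it picks a violated clause uniformly and flips a uniformly chosen variable of that clause.

As in Section III of [1], it is convenient to use a continuous time $u$. Each pair $(a,i)$ with $i\in a$ carries a Poisson clock of rate $1/K$. When this clock rings, $x_i$ is flipped if $a$ is violated. The successive flips of the process $x(u)$ are exactly those of the algorithm. The mean number of flips up to time $u$ is at most $uM$.

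The rigorous literature is concerned with resolution times. For random SAT, these are linear at low density [9,10] and throughout the satisfiable phase of 2-SAT [12]. For large $K$, they become exponential well below the satisfiability threshold [11]. For XORSAT, Istrate [7] and Istrate, Bonchiş and Marin [8] describe the violated clauses as annihilating particles, relate them to voter-type models, and derive drift criteria for the resolution time. Kaski [14] establishes energy barriers for regular instances. We know of no rigorous determination of the plateau for $K\ge3$.

### C. The Markovian plateau

A flip repairs the selected clause and reverses the status of the other clauses containing the variable. Suppose that there are $c$ of them on average, and that each is violated with probability $\varphi_0$ regardless of the past. With $t$ the number of flips divided by $M$, one gets $d\varphi_0/dt=-1+c(1-2\varphi_0)$. For $c>1$, the predicted plateau is

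$$\varphi_{\rm M}(c)=\frac12\Big(1-\frac1c\Big). \tag{2}$$

This is the formula of [1,2] for the Poisson ensemble. The same reasoning gives $\varphi_{\rm M}(d-1)$ for the regular one.

### D. Main statements

**Theorem 1.** *Consider any satisfiable instance whose degrees are at most $d$, with $d\ge3$. For every clause $a$, the probability that $a$ is violated at time $u$ is non-increasing in $u$, and*

$$\mathbb P\big(a\text{ is violated at time }u\big)\le\varphi_{\rm M}(d-1)+\frac{e^{-\gamma_d u/K}}{2(d-1)},\qquad \gamma_d=1-\frac{2\sqrt{d-1}}d>0. \tag{3}$$

**Theorem 2.** *For all $K,d\ge3$ there is a number $\bar\varphi(K,d)>0$ with the following property. For every $\varepsilon>0$ there are $t_0,\zeta>0$ such that, with high probability over a regular matrix $A$ and for every right-hand side $y$,*

$$\mathbb P\Big(|\varphi_0-\bar\varphi(K,d)|\le\varepsilon\ \text{ after $T$ flips, for all }\ t_0M\le T\le e^{\zeta N}\Big)\ge1-e^{-\zeta N}.$$

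**Theorem 3.** *There is an absolute constant $C$ such that, for all $K,d\ge3$,*

$$\Big(\frac{d-2}{d-1}\Big)^2\frac{a_K}{d^6}\ \le\ \varphi_{\rm M}(d-1)-\bar\varphi(K,d)\ \le\ \Big(1+\frac Cd\Big)\frac{a_K}{d^6}, \tag{4}$$

*where*

$$a_K=\frac{(K-2)(4K-3)}{4K(K-1)(3K-4)(3K-2)^2}.$$

*Moreover, $0.23<\bar\varphi(3,3)<0.25$.*

Here $a_3=3/1960$ and $a_K\sim1/(27K^3)$. We have not made $C$ explicit.

**Theorem 4.** *Consider the Poisson ensemble with $K\ge3$ and any right-hand side. At each fixed time $u$, $\varphi_0$ converges in probability as $N\to\infty$. The limit does not depend on the right-hand side, and it decreases to a value $\bar\varphi_{\rm P}(K,c)$ as $u\to\infty$. For fixed $c>1$ and $K\to\infty$,*

$$\bar\varphi_{\rm P}(K,c)=\varphi_{\rm M}(c)\Big(1-\frac1{Kc^2}\Big)+o(1/K). \tag{5}$$

The sign in (5) agrees with the simulations and refined rate equations of [2]. A non-rigorous $1/K$ expansion of the escape time is proposed in [3]. We have not checked whether the coefficient in (5) can be extracted from either of these schemes.

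## III. EXACT RESULTS FOR A SINGLE INSTANCE

### A. Evolution of clause correlations and the dual process

For a set $S$ of clauses, let $\sigma_S=\prod_{a\in S}\sigma_a$, and let $s_i$ be the number of clauses of $S$ that contain $i$. Define

$$\partial S=\{i:\ s_i\text{ is odd}\}.$$

Flipping $x_i$ changes the sign of $\sigma_S$ exactly when $i\in\partial S$. A ring of $(a,i)$ flips $x_i$ exactly when $\sigma_a=-1$. The value of $\sigma_S$ after the ring is therefore the previous value of $\sigma_S\sigma_a=\sigma_{S\triangle\{a\}}$ if $i\in\partial S$, and the previous value of $\sigma_S$ otherwise.

We define the *dual process* $S(u)$ accordingly. When $(a,i)$ rings and $i\in\partial S$, the set $S$ is replaced by $S\triangle\{a\}$. We say that $a$ is added or removed *through* $i$. Reading the rings of the interval $(u-w,u]$ backwards, starting from $S(0)=S$, gives

$$\sigma_S\big(x(u)\big)=\sigma_{S(w)}\big(x(u-w)\big). \tag{6}$$

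This is an instance of the duality of cancellative particle systems [6]. For $K=2$ it reduces to the duality of the voter model [16].

Under the uniform measure, $\sigma_S$ has mean zero unless $\partial S=\emptyset$. In that case it is the constant $(-1)^{y\cdot S}$. Taking $w=u$ in (6), we obtain

$$\mathbb E\,\sigma_S\big(x(u)\big)=\mathbb E_S\big[(-1)^{y\cdot S(u)};\ \partial S(u)=\emptyset\big]. \tag{7}$$

Seen as a binary vector, $S$ is a tentative solution of $A^{T}S=0$, and $\partial S$ is the set of equations it violates. On a regular instance, the dual process is thus RandomWalkSAT itself, run on the transposed system.

We write $S_n$ for the state after $n$ jumps, frozen once $\partial S=\emptyset$. The next jump is a removal with probability

$$q(S)=\sum_{i\in\partial S}s_i\Big/\sum_{i\in\partial S}d_i. \tag{8}$$

The generator $\mathcal L$ of the dual process satisfies

$$\mathcal L\,z^{|S|}=z^{|S|}\,\frac{1-z}{Kz}\sum_{i\in\partial S}\Big[1-(d_i-1)z+(1+z)(s_i-1)\Big]. \tag{9}$$

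### B. The Markovian plateau as an upper bound

*Proof of Theorem 1.* If $\partial S=\emptyset$, the constant $\sigma_S$ equals $1$, as one sees by evaluating it at a solution. Hence (7) reads

$$\mathbb E\,\sigma_S(x(u))=\mathbb P_S(\partial S(u)=\emptyset).$$

States with $\partial S=\emptyset$ are absorbing, so this quantity is non-decreasing in $u$.

Before absorption, $q(S)\ge1/d$ and the jump rate is at least $1/K$. Let $Y$ be a walk on $\mathbb Z$, started from $|S|$, that jumps at rate $1/K$. It steps down with probability $1/d$ and up otherwise. Couple the two processes jump by jump, so that every downward step of $Y$ is matched by a removal and the holding times of $Y$ are the longer ones. The dual is then absorbed no later than the time $\tau$ at which $Y$ hits $0$.

Put $\rho=1/(d-1)$. The ruin probability is $\mathbb P(\tau<\infty)=\rho^{|S|}$. Moreover,

$$\mathbb P(u<\tau<\infty)=\mathbb E[\rho^{Y(u)};\tau>u]\le\rho^{1/2}\,\mathbb E\rho^{Y(u)/2}=\rho^{(|S|+1)/2}e^{-\gamma_du/K}.$$

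Therefore

$$\mathbb E\,\sigma_S\big(x(u)\big)\ge\rho^{|S|}-\rho^{(|S|+1)/2}e^{-\gamma_du/K}. \tag{10}$$

The case $S=\{a\}$ is (3). ∎

The indicator of the set of solutions is $2^{-M}\sum_S\sigma_S$. By (10), a solution is thus found by time $u$ with probability at least $\big(\frac d{2(d-1)}\big)^M-e^{-\gamma_du/K}$. This is Schöning's bound [5] with $(K,N)$ replaced by $(d,M)$.

## IV. ANALYSIS OF THE PLATEAU ON RANDOM INSTANCES

### A. The dual process on a tree

Let $X(S)=\sum_{i\in\partial S}(s_i-1)$. On either tree, a finite non-empty set has $v(S)\ge(K-1)|S|+1$. It follows that $\sum_{i:s_i\ge1}(s_i-1)\le|S|-1$, so at most $|S|-1-X(S)$ variables of $S$ lie outside $\partial S$. Consequently,

$$|\partial S|\ge(K-2)|S|+2+X(S),\qquad\text{and hence}\qquad |\partial S|\ge K,\quad |\partial S|\ge(K-1)X(S). \tag{11}$$

In particular, the only absorbing state is $\emptyset$.

Consider now the regular tree with $K,d\ge3$. Start the dual from the root clause, and let $m$ be the probability that it reaches $\emptyset$. The plateau of Theorem 2 will be

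$$\bar\varphi(K,d)=(1-m)/2.$$

The jump rate is at most $d|S|$, so there is no explosion. From a set of size at most $L$, extinction within $L$ jumps has probability at least $d^{-L}$. Almost surely, therefore, the process either dies or has $|S(u)|\to\infty$.

The next lemma is proved in Appendix A.

**Lemma 1.** *Let $K,d\ge3$ and $\kappa=9/10$. There is a function $H$ with $H(\emptyset)=1$ and $0<H(S)\le\kappa^{|S|}$ such that $\mathcal LH(S)\le0$ in both of the following cases:*

- *$S$ is a finite set in the regular tree;*
- *$|S|\le r$ in a regular instance satisfying (1).*

*For $K=d=3$ one may take $H(S)=(3/5)^{|S|}(3/2)^{n_3}$, where $n_3$ is the number of variables with $s_i=3$.*

On the tree, the probability of extinction from $S$ is thus at most $H(S)$. In particular $m\le\kappa$ and $\bar\varphi>0$.

### B. Lifetime of the plateau

On a finite instance, the dual can be absorbed at any solution of the transposed system. We first show that this is unlikely, even on exponential time scales, unless the initial set is small.

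**Lemma 2.** *On a regular instance satisfying (1), for every $y$ and every $S$ with $|S|\le r$,*

$$\big|\mathbb E\,\sigma_S(x(u))\big|\le\kappa^{|S|}+uM\kappa^{r}.$$

*Proof.* The sets $Z$ with $\partial Z=\emptyset$ form a linear space, and the dual dynamics commutes with $S\mapsto S\triangle Z$. Any set $S$ has at least $2v(S)-K|S|$ variables with $s_i=1$. By (1), every non-empty $Z$ therefore has more than $3r$ elements. The Hamming balls of radius $r$ around the sets $Z$ are thus disjoint and non-adjacent.

Put $\Phi(S)=H(S\triangle Z)$ in the ball around $Z$, and $\Phi=0$ outside all the balls. Inside a ball, $\mathcal L\Phi\le0$ by Lemma 1. Outside, $\mathcal L\Phi\le M\kappa^r$, because the total jump rate is at most $M$ and a jump into a ball lands at distance $r$ from its centre. By (7),

$$|\mathbb E\,\sigma_S(x(u))|\le\mathbb E_S\Phi(S(u))\le\kappa^{|S|}+uM\kappa^r.\qquad∎$$

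*Proof of Theorem 2.* Fix $\varepsilon<\bar\varphi/6$, and choose $L$ with $\kappa^L\le\varepsilon$. We prove the statement with $6\varepsilon$ in place of $\varepsilon$. Distances are measured in the graph where two clauses are adjacent if they share a variable.

*Dead and large clauses.* Given $u\ge w$, let $S^a$ be the dual started from $\{a\}$ and run backwards through $(u-w,u]$. Suppose that it stays within distance $R$ of $a$. We then call $a$ *dead* if $S^a(w)=\emptyset$, and *large* if $|S^a(w)|\ge L$. By Section IV A, we can choose $w$, and then $R$, so that on the tree these two events have probabilities at least $m-\varepsilon$ and $1-m-\varepsilon$.

The status of $a$ depends only on the clocks of clauses within distance $R+1$. Colour the clauses with a bounded number $\chi$ of colours, so that these balls are disjoint within each colour class. With high probability over $A$, all but $o(N)$ of the balls are trees. We apply Hoeffding's inequality in each class. Except with probability $e^{-\Omega(N)}$, at least $(m-2\varepsilon)M$ clauses are dead and at least $(1-m-2\varepsilon)M$ are large. Dead clauses are satisfied at time $u$, by (6).

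*Cancellation among large clauses.* Condition on the rings in $(u-w,u]$, which are independent of $x(u-w)$. Let $G$ be the set of large clauses of one colour, and put $W=\sum_{a\in G}\sigma_a(x(u))$. Let $V$ bound the size of a ball.

For $J\subseteq G$, equation (6) gives $\sigma_J(x(u))=\sigma_{S^J}(x(u-w))$, where $S^J$ is the disjoint union of the sets $S^a(w)$ for $a\in J$. We have $L|J|\le|S^J|\le V|J|$, so Lemma 2 applies when $|J|\le r/V$. Using $e^{\lambda\sigma}=\cosh\lambda\,(1+\sigma\tanh\lambda)$ and expanding the product over $G$, we find for $0<\lambda<1$

$$\mathbb E\,e^{\pm\lambda W}\le(\cosh\lambda)^{|G|}\Big[(1+\lambda\varepsilon)^{|G|}+uM\kappa^r(1+\lambda)^M+2^M\lambda^{r/V}\Big].$$

Take $\lambda\le\varepsilon$ to be a constant so small that, for large $N$ and all $u\le\kappa^{-r/2}$, the last two terms are each at most $1$. Then $\mathbb E\,e^{\pm\lambda W}\le3e^{2\lambda\varepsilon|G|}$, and so

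$$\mathbb P\big(|W|>2\varepsilon|G|+\varepsilon M/\chi\big)\le6e^{-\lambda\varepsilon M/\chi}.$$

Outside these exceptional events, the large clauses contribute at most $3\varepsilon M$ to $\sum_a\sigma_a$ in absolute value. The number of dead clauses is within $2\varepsilon M$ of $mM$, and at most $4\varepsilon M$ clauses are of neither kind. Hence $|\varphi_0-\bar\varphi|\le5\varepsilon$ at time $u$, except with probability $e^{-\Omega(N)}$. This estimate is uniform in $y$ and in $u\in[w,\kappa^{-r/2}]$.

*From one time to all flips.* Apply the estimate on a time grid of spacing $\varepsilon/(2d)$. Except with probability $e^{-\Omega(N)}$, a grid interval contains at most $\varepsilon M/d$ rings, and then $\varphi_0$ moves by at most $\varepsilon$ during that interval. For small $\zeta$, a union bound gives $|\varphi_0-\bar\varphi|\le6\varepsilon$ throughout $[w,e^{2\zeta N}]$.

Finally, the flip rate $M\varphi_0$ is at most $M$, and it is at least $1$ until a solution is found. Up to a further exponentially small probability, fewer than $2wM$ flips occur before time $w$, and more than $e^{\zeta N}$ occur before time $e^{2\zeta N}$. We take $t_0=2w$ and decrease $\zeta$ if necessary. ∎

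### C. The error of the Markovian approximation

We return to the regular tree and put $\rho=1/(d-1)$, so that $\varphi_{\rm M}-\bar\varphi=(m-\rho)/2$. By (8) and (11),

$$\frac1d\le q(S)=\frac1d\Big(1+\frac{X(S)}{|\partial S|}\Big)\le\bar q:=\frac K{(K-1)d}. \tag{12}$$

If $q$ were equal to $1/d$, then $\rho^{|S_n|}$ would be a martingale. In general it converges to the indicator of extinction. Summing its mean increments, and using $(\rho^{-1}-\rho)/d=(d-2)/(d-1)$, gives an exact expression for the error:

$$m-\rho=\frac{d-2}{d-1}\sum_{n\ge0}\mathbb E\Big[\rho^{|S_n|}\,\frac{X(S_n)}{|\partial S_n|};\ S_n\ne\emptyset\Big]. \tag{13}$$

A state contributes only if it contains a *triple*, by which we mean a variable with $s_i\ge3$. Parity makes triples hard to create, because a variable with $s_i=2$ is not in $\partial S$ and no clause can be added through it.

*Proof of Theorem 3.* Call a clause *visited* once it has belonged to $S$. By induction, the visited set contains the ancestors of its members, and each clause other than the root is first added through its parent variable. Call a clause outside $S$ a *bridge* if at least two of its variables have $s_i\ge1$. A bridge has a descendant in $S$, so it has already been visited.

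*How the first triple appears.* Let it appear at variable $j$, on addition of clause $a$. Just before this step $s_j=2$, so $a$ is added through another variable $j'\in\partial S$. This has three consequences.

1. The clause $a$ is a bridge.
2. All three clauses at $j$ were visited before this step, and at least two of them are children of $j$. Some earlier step was therefore a *repeat*: an addition through a variable already used for an addition.
3. The new set has at least four clauses, and $a$ has been removed at least once. At least four additions have thus been made.

Let $\Delta_k$ be the contribution to (13) of the histories $(S_0,\dots,S_n)$ with exactly $k$ additions. Then $m-\rho=\sum_{k\ge4}\Delta_k$.

*Histories with four additions.* In this case the first triple appears at step five, and the only earlier removal is that of $a$. When $a$ is removed, $S$ must contain other clauses at two different variables of $a$, or $a$ could not later be a bridge. Also, $a$ cannot return immediately, since that would restore an earlier set. The five steps are therefore the following.

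| Step | Move | Probability |
|---|---|---|
| 1, 2 | Two additions form a chain of three clauses, with middle clause $a$ | $(d-1)^2/d^2$ |
| 3 | $a$ is removed | $(K-2)/[(3K-4)d]$ |
| 4 | A clause other than $a$ is added at one of the two former junctions | $(d-2)/(Kd)$ |
| 5 | $a$ is added through the other junction | $1/[(3K-2)d]$ |

The resulting set has $|S|=4$, $X=2$ and $|\partial S|=4K-4$. Without further additions, the triple survives only one possible move, the removal of the clause not containing it. This move has probability $1/(4d)$, and it leads to $|S|=3$, $X=2$ and $|\partial S|=3K-2$. Hence

$$\Delta_4=\frac{(d-2)^2}{d^5(d-1)^2}\cdot\frac{K-2}{K(3K-4)(3K-2)}\Big[\frac1{2(K-1)(d-1)}+\frac1{2(3K-2)d}\Big].$$

In the bracket, replace $d-1$ by $d$ for a lower bound, and $d$ by $d-1$ for an upper bound. Since $d(d-2)^2\le(d-1)^3$, we obtain

$$\Big(\frac{d-2}{d-1}\Big)^2\frac{2a_K}{d^6}\le\Delta_4\le\frac{2a_K}{d^6}. \tag{14}$$

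*Longer histories.* The bridges and the connected components of $S$ form a forest in which each bridge has degree at least two. There are consequently at most $2|S|$ incidences between bridges and variables of $S$. By (11), a step adds a bridge with conditional probability at most $2/((K-2)d)\le6/(Kd)$. As long as at most $k$ additions have been made, a step is a repeat with conditional probability at most $k/K$. By (12), any addition has conditional probability at most $p=1-1/d$, and any removal at most $\bar q$.

A contributing history with $k$ additions has $l\le k$ removals, and it ends with $|S|=1+k-l$. We sum over the order of the additions and removals, and over the positions of the repeat and of the bridge addition. Using $X/|\partial S|\le1/(K-1)$, this gives

$$\Delta_k\le\sum_{l\le k}2^{k+l}\,k^2\cdot\frac kK\cdot\frac6{Kd}\cdot p^{k-2}\,\bar q^{\,l}\,\frac{\rho^{1+k-l}}{K-1}.$$

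Now $p\rho=1/d$ and $2\bar q/\rho\ge4/3$. For an absolute constant $C_1$ we thus have

$$\Delta_k\le\frac{C_1k^3\theta^k}{K^3d^2},\qquad\theta=\frac{4K(d-1)}{(K-1)d^2}\le\frac6d.$$

If $d\ge5$ or $K\ge14$, then $\theta\le0.96$, and so $\sum_{k\ge5}\Delta_k=O(K^{-3}d^{-7})$. Since $K^3a_K$ is bounded away from zero, this and (14) prove (4). In the finitely many remaining cases, the lower bound still follows from (14), and the upper bound holds after increasing $C$.

*The case $K=d=3$.* No triple appears before $|S|$ reaches $4$. Until then $q=1/3$, so size $4$ is reached with probability $8/15$. A set of three clauses without a triple admits at least ten addition moves, and at most one of them creates a triple. Lemma 1 then gives

$$m\le\frac7{15}+\frac8{15}\Big(\frac35\Big)^4\Big(\frac9{10}+\frac1{10}\cdot\frac32\Big)<0.54.\qquad∎$$

### D. Poisson degrees and the large $K$ limit

*Proof of Theorem 4.* We reveal the Poisson tree as the dual explores it. Let $\nu_i$ be the number of visited clauses containing $i$, and let $\ell_i$ be the time that $i$ has spent in $\partial S$. Each child clause of $i$ is first added when $\ell_i$ reaches an independent exponential threshold of mean $K$. These thresholds form a Poisson process of intensity $(c/K)e^{-\ell/K}d\ell$.

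Given the past of the dual, a variable $i\in\partial S$ therefore brings in a new clause at rate $(c/K)e^{-\ell_i/K}$. It also toggles each of its $\nu_i$ visited clauses at rate $1/K$. The total jump rate is at most $1+c$ times the number of visited clauses, so there is no explosion.

By local convergence, (7) and (11), the mean of $\sigma_a(x(u))$ tends to $\mathbb P(S(u)=\emptyset)$. For two distinct clauses, the mean of $\sigma_a\sigma_{b}$ tends to the square of this probability. Hence $\varphi_0\to\frac12\mathbb P(S(u)\ne\emptyset)$ in probability. This proves the first part, with $\bar\varphi_{\rm P}=(1-m)/2$, where $m$ now denotes the extinction probability averaged over the Poisson tree.

*An exact expansion.* Fix $c>1$ and put $\rho=1/c$. For the exploration above, equation (9) holds with $d_i$ replaced by $\nu_i+ce^{-\ell_i/K}$. Let $\tau_n$ be the time of the $n$-th jump. Dynkin's formula gives

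$$\mathbb E\rho^{|S_K|}=\rho+\frac{1-\rho}K\sum_{n<K}I_n,\qquad I_n=\mathbb E\Big[\int_{\tau_n}^{\tau_{n+1}}\rho^{|S(u)|}\,U(u)\,du;\ S_n\neq\emptyset\Big], \tag{15}$$

where

$$U=\sum_{i\in\partial S}\Big[c\big(1-e^{-\ell_i/K}\big)-(\nu_i-1)+(c+1)(s_i-1)\Big].$$

To pass to the limit we use the following estimate, proved in Appendix B.

**Lemma 3.** *There are $\mu,\gamma,C>0$, depending only on $c$, such that for all large $K$ and all $n\le K$,*

$$\mathbb P\big(S_n\ne\emptyset\ \text{ and }\ |S_j|<\mu(j+1)\text{ for some }j\ge n\big)\le Ce^{-\gamma n}.$$

The lemma shows that the left side of (15) equals $m+e^{-\Omega(K)}$. Between the $n$-th jump and the next, $|U(u)|\le c(n+1)u+(c+2)n$. Given the tree and the sequence of states, the holding times before extinction are exponential with rates at least $1$, by (11). Thus

$$|I_n|\le C'(n+1)^2\,\mathbb E\big[\rho^{|S_n|};S_n\ne\emptyset\big]\le C'(n+1)^2\big(Ce^{-\gamma n}+\rho^{\mu n}\big).$$

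This bound is summable and does not depend on $K$. We may therefore take the limit in (15) term by term. For fixed $n$, the same bounds on $U$ and on the holding times give uniform integrability.

*The limit process.* During a fixed number of jumps, only boundedly many variables belong to more than one visited clause. The total rate of moves through them is $O(1/K)$. Through its other variables, each clause of $S$ is removed at a rate tending to $1$, and gives birth to a new clause at a rate tending to $c$. The dual thus converges to a branching process with death rate $1$ and birth rate $c$, and $U$ converges to

$$U_\infty=c\sum_{a\in S}\mathrm{age}(a)-\#\{\text{parent–child pairs with exactly one member in }S\}.$$

For this branching process, $\rho^{|S(u)|-1}$ is the likelihood ratio that exchanges the birth and death rates. Hence

$$\sum_{n<K}I_n\ \longrightarrow\ \rho\,\tilde{\mathbb E}\int_0^\infty U_\infty\,du,$$

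where $\tilde{\mathbb E}$ refers to birth rate $1$ and death rate $c$. The exchanged process is subcritical, so its total progeny has finite mean.

A clause has an exponential lifetime of mean $1/c$, and it contributes $c\cdot c^{-2}=1/c$ to the mean of the integral. A parent–child pair spends a mean time $1/c$ with exactly one member alive, and it contributes $-1/c$. There is one more clause than there are pairs, so the mean of the integral is $1/c$. Therefore

$$m=\frac1c+\frac{c-1}{Kc^3}+o(1/K),$$

which is (5). ∎

## V. CONCLUSION AND PERSPECTIVES

Equation (9) separates the two things that the Markovian plateau of XORSAT leaves out. The first is the fluctuation of the degrees, which lowers the plateau at order $1/K$ in the Poisson ensemble. The second is the meeting of three clauses of the dual at one variable. When the degrees are constant this is the only correction, and its order is $K^{-3}d^{-6}$.

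Several questions remain open. We do not know whether $\bar\varphi_{\rm P}\le\varphi_{\rm M}$ for every $K$ and every $c>1$, and we have treated the Poisson ensemble only on the linear time scale. The correction in (5) vanishes at $c=1$, in line with the numerical success of the threshold $\alpha_d=1/K$. Our estimate is not uniform in $c$, however, so it does not control a shift of the threshold at this order. We have also not computed the exact exponential rate of escape from the plateau. Finally, the duality rests on linearity modulo 2, and the corresponding questions for $K$-SAT call for another idea.

## APPENDIX A: A SUPERMARTINGALE FOR THE DUAL PROCESS

We prove Lemma 1. The inequality in (1) holds for all finite sets in the tree, so both cases can be treated together. We may assume $S\ne\emptyset$.

Suppose first that $(K,d)\ne(3,3)$. The counting that led to (11) now gives $X\le(1+\eta)|S|$ and $|\partial S|\ge(K-2-2\eta)|S|+X$. Hence

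$$q(S)\le\frac K{(K-1-\eta)d}\le\frac9{20}.$$

The function $H(S)=(9/11)^{|S|}$ then has the required properties.

Now let $K=d=3$, and let $n_s$ be the number of variables with $s_i=s$. The function $H=(3/5)^{|S|}(3/2)^{n_3}$ is at most $\kappa^{|S|}$, because $n_3\le|S|$.

For a clause $b\notin S$, let $o_b$ and $e_b$ be the numbers of its variables with $s_i=1$ and $s_i=2$. Let $B$ be the set of such clauses with $o_b,e_b\ge1$. The moves act on $H$ as follows.

- A variable with $s_i=1$ offers one removal, which multiplies $H$ by at most $5/3$. It also offers two additions, and adding $b$ multiplies $H$ by $\frac35(3/2)^{e_b}$.
- A variable with $s_i=3$ offers three removals, each of which multiplies $H$ by at most $10/9$.

Therefore

$$\frac{3\,\mathcal LH}H\le-\frac2{15}n_1+\frac13n_3+\frac35\sum_{b\in B}o_b\big((3/2)^{e_b}-1\big).$$

The possible values of $(o_b,e_b)$ are $(1,1)$, $(2,1)$ and $(1,2)$. In each case, the contribution of $b$ is at most $\frac38(o_b+e_b-1)$.

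A variable with $s_i=2$ lies in only one clause outside $S$, so $|B|\le n_2\le\frac32|S|$. We can thus apply (1) to $S\cup B$, which involves at most $v(S)+\sum_{b\in B}(3-o_b-e_b)$ variables. This gives

$$\sum_{b\in B}(o_b+e_b-1)\le v(S)-2|S|+\tfrac52\eta|S|.$$

From $v(S)=n_1+n_2+n_3$ and $3|S|=n_1+2n_2+3n_3$, we get $v(S)-2|S|\le n_1/3-n_3$. Combining these bounds,

$$\frac{3\,\mathcal LH}H\le-\frac{n_1}{120}+\eta|S|.$$

The right side is negative, since $n_1\ge2v(S)-3|S|\ge(1-2\eta)|S|$ and $\eta=1/200$. ∎

## APPENDIX B: GROWTH OF THE DUAL ON THE POISSON TREE

We prove Lemma 3. The degree of a variable has the law of $1+\mathrm{Poisson}(c)$. Since $c>1$, there are $D$ and $\beta>0$ with $\mathbb E\min(d_i,D)=2+4\beta$. Put $q_*=1/(2+2\beta)$ and $\mu=(1-2q_*)/2$. Choose $\varepsilon>0$ such that $(2+3\beta)(1-\varepsilon/\mu)>2+2\beta$.

Call a clause *poor* if the sum of $\min(d_i,D)$ over its child variables is less than $(2+3\beta)K$. These degrees play no role before the clause is first visited. In order of first visit, the clauses are therefore poor independently, each with probability $e^{-\Omega(K)}$ by Hoeffding's inequality. If only finitely many clauses are visited, we complete the list with independent copies.

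Let $\mathcal G$ be the event that none of the first $K+1$ clauses is poor and that, for every $k$, at most $\varepsilon k$ of the first $k$ are poor. A union bound gives $\mathbb P(\mathcal G^c)=e^{-\Omega(K)}$.

Suppose that $\mathcal G$ holds, that $S_j\ne\emptyset$, and that either $j\le K$ or $|S_j|\ge\mu(j+1)$. At most $j+1$ clauses have been visited, so at most a fraction $\varepsilon/\mu$ of $S_j$ is poor. Distinct clauses have distinct child variables, and at most $|S_j|$ variables of $S_j$ lie outside $\partial S_j$. For large $K$, then,

$$\sum_{i\in\partial S_j}d_i\ge\big[(2+3\beta)(1-\varepsilon/\mu)K-D\big]|S_j|\ge(2+2\beta)K|S_j|.$$

Since $\sum_is_i=K|S_j|$, equation (8) gives $q(S_j)\le q_*$.

Drive the jumps by independent uniform variables $\omega_j\in[0,1]$, with a removal exactly when $\omega_j\le q(S_j)$. Let $Y_0=1$, and let $Y$ step down when $\omega_j\le q_*$ and up otherwise. This walk has drift $2\mu$. Except with probability $Ce^{-\gamma n}$, it therefore satisfies $Y_j\ge\mu(j+1)$ for all $j\ge n$.

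Suppose that this event and $\mathcal G$ both hold, and that $S_n\ne\emptyset$. Induction on $j$ gives $|S_j|\ge Y_j$ for all $j$, using $j\le K$ for the steps before $n$ and $|S_j|\ge\mu(j+1)$ afterwards. Since $n\le K$, the probability of $\mathcal G^c$ is absorbed into the bound by adjusting $C$ and $\gamma$. ∎
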